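# Estimating elliptic energies and testing effective conductivity from copies of a ground state

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive density $f$ on the flat torus is the position law of a quantum particle in the state $\sqrt f$. Its effective conductivity and its inverse diffusion metric are linear response coefficients of that state, and spatial sampling is only one way to measure it. We determine how well such energies can be estimated when $n$ copies of $\sqrt f$ may be measured in any way. Over a Hölder class of known smoothness $s$, with densities bounded away from zero, and for every energy with a nondegenerate local symbol, the minimax root mean squared error is of order $n^{-\min(1/2,\,6s/(4s+d))}$. For spatial samples it is $n^{-\min(1/2,\,4s/(4s+d))}$, so the root-$n$ threshold falls from $d/4$ to $d/8$. Three rounds of single-copy measurements attain the rate, and the lower bound allows a joint measurement of all copies. The obstruction is the cubic term of the energy instead of the quadratic one. Above $s=d/8$ an estimator is asymptotically linear with the classical influence function, while at $s=d/8$ uniform centered Gaussian calibration with bounded scale is impossible. A loss of conductivity in a fixed direction is detected at the optimal separation $1/n$, with type I error zero, over all measurable densities between two fixed positive bounds.

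**Keywords.** Effective conductivity, superfluid fraction, quantum samples, minimax rates, higher-order influence functions.
**MSC 2020.** Primary 62G05, 62G10, 81P50. Secondary 62C20, 35B27.

## 1 Introduction

Schubr [20] studies energies $\langle \ell(f),A_f^{-1}\ell(f)\rangle$, with $A_f=-\operatorname{div}(f\nabla)$, when the coefficient $f$ is also the density of the observations. This coincidence occurs naturally in quantum mechanics. For smooth positive $f$ put $g=\sqrt f$ and $H=-\Delta+\Delta g/g$. Then $\langle g\zeta,Hg\zeta\rangle=\int f|\nabla\zeta|^2$, so $g$ is the ground state of $H$, and measuring its position gives a draw from $f$.

Replacing $-i\nabla$ by $-i\nabla+te$ raises the ground energy by $t^2e^\top K_fe+o(t^2)$, where $K_f$ is the effective conductivity. Adding a potential $tw$ changes it by $t\int fw-t^2F(f)+o(t^2)$, where $F$ is the inverse diffusion metric for the score $w$. For a condensate, $K_f$ is the superfluid fraction tensor [16, 19, 13], which Rabec et al. [17] measure by imaging $f$ and solving the cell problem. This article determines what is gained by measuring something other than position.

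**The questions.** From $n$ draws, the minimax rate for a nondegenerate energy is $n^{-\min(1/2,4s/(4s+d))}$, and the smallest detectable loss of conductivity is of order $n^{-4s/(4s+d)}$ [20]. Suppose that we hold the $n$ particles themselves, and that $H$ is unknown. (i) What is the minimax rate over all measurements, and does it require entangling the copies? (ii) Down to which smoothness does efficient Gaussian inference survive? (iii) How small a loss can be detected?

**Answers.** We work on the flat torus, with densities between fixed positive bounds in a Hölder ball of known smoothness, and with noiseless measurements. For every nondegenerate energy, Theorems 1 and 2 answer (i): the rate is

$$n^{-\min(1/2,\;6s/(4s+d))}$$

up to constants, for every $s>0$, and single-copy measurements attain it. Position is therefore a rate-optimal measurement exactly when $s\ge d/4$. For $s\le d/8$, $n$ copies do the work of $n^{3/2}$ draws.

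The same theorems answer (ii). The classical efficient expansion extends to every $s>d/8$, with only a vanishing fraction of the copies measured in anything but position. Uniform centered Gaussian calibration with bounded scale fails at $s=d/8$. Theorem 6 applies these results to $K_f$ and $F$. For instance, in dimension three at $s=1/2$, draws estimate the effective conductivity at the rate $n^{-2/5}$, whereas copies estimate it efficiently at the rate $n^{-1/2}$. Theorem 7 answers (iii): the separation rate is $1/n$, and no smoothness is needed.

**Method.** Section 4 expands the energy in the amplitude $\sqrt f$ about a pilot. The quadratic term is the expectation of one bounded observable, so it is measured at all frequencies at once and has no truncation bias. In each term of order three to five we sort the arguments by frequency. The two highest are left to the state itself. The others are replaced by noisy unbiased estimates, which turns the term into a random observable (Sections 5 and 6).

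For the lower bound, a random oscillation cannot be compared with the flat state, because its mean square is measurable. We compare a skewed oscillation with its negative. The two energies differ by a multiple of the local symbol times the third moment (Section 7), while the two ensembles have nearly the same purification (Section 8).

**Relation to the literature.** The threshold $d/4$ comes from Bickel and Ritov [3] and Birgé and Massart [4]. It was obtained for eigenvalues of weighted Laplacians by Chaubet and Divol [8], and for the present energies in [20]. From [20] we take the energies, their local symbol, the almost laminar perturbations and the form of the calibration argument. Cubic corrections go back to Kerkyacharian and Picard [14], and truncation along a hyperbola of resolutions to Robins et al. [18].

Copies of $\sqrt f$ are the quantum examples of learning theory [6], where they are known not to improve the order of the PAC sample complexity [1]. The closest statistical work is that of Butucea, Guţă and Nussbaum [7] on nonparametric families of pure states. Their functionals are expectations of a known unbounded observable, and the elbow in their rates comes from its unboundedness. They also show that a simple hypothesis can be tested at the parametric rate, a principle that Theorem 7 applies to a composite null. The functionals $\operatorname{tr}(O\rho)$ and $\operatorname{tr}(O\rho^k)$ of [15, 9] reduce to expectations when the state $\rho$ is pure. Copy complexities for particular functionals of amplitude-encoded fields appear in [23, 24]. We know of no earlier minimax rate from copies for the nonlinear energies considered here.

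Several devices come from quantum estimation. Choosing a measurement from a pilot is standard [12]. Removing a bright reference mode before counting is the idea behind mode sorting in optics [22]. Coherent states replace copies as in [7], and the one-mode estimate in Lemma 5 is a relative of Tsang's purification bounds for the moments of a small source [21].

# Part I. A general theorem for copies of the ground state

## 2 Setting

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge1$. Fix $s>0$, $0<m<1<M$ and $B>\|1\|_{C^s}$. Let $\mathcal F_s$ be the convex set of densities with $m\le f\le M$ and $\|f\|_{C^s}\le B$. At integer $s$ the norm bounds the derivatives through order $s$.

Fix a real symmetric $r\times r$ matrix $\Gamma$, smooth vector fields $V_i$ and smooth functions $w_i$. For bounded $f$ with positive essential infimum, not necessarily normalized, write $P_fw=\int fw/\int f$ and put

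$$\ell_i(f)=\operatorname{div}(fV_i)+f(w_i-P_fw_i),\qquad \Phi(f)=\sum_{i,j}\Gamma_{ij}\langle\ell_i(f),A_f^{-1}\ell_j(f)\rangle. \tag{1}$$

The inverse takes values in the mean-zero subspace of $H^1$. On densities this is the energy of [20], and $\Phi(\lambda f)=\lambda\Phi(f)$ for $\lambda>0$. At a density $f$ the influence function $\psi_f$ is defined by

$$D\Phi(f)[b]=\int b\,(\Phi(f)+\psi_f).$$

Euler's relation $D\Phi(f)[f]=\Phi(f)$ gives $P_f\psi_f=0$.

**Local symbol.** Put $\phi_i=A_1^{-1}\ell_i(1)$, $G_i=V_i+\nabla\phi_i$ and

$$\sigma(x_0,e)=\sum_{i,j}\Gamma_{ij}(e\cdot G_i(x_0))(e\cdot G_j(x_0)).$$

As in [20], the energy is *nondegenerate* if $\sigma(x_0,e)\ne0$ for some point $x_0$ and unit vector $e$.

**Copies.** The data are the unit vector $g^{\otimes n}\in\mathcal H^{\otimes n}$, where $g=\sqrt f$ and $\mathcal H=L^2(\mathbb T^d;\mathbb C)$. A measurement is a positive operator valued measure. It assigns to each event an operator $0\le\mathsf E\le I$, and the event has probability $\langle g^{\otimes n},\mathsf Eg^{\otimes n}\rangle$. An estimator is a measurement with a real outcome, and

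$$\mathcal R_n^{\rm q}(s)=\inf_{\widehat\Phi}\sup_{f\in\mathcal F_s}\big(\mathbb E_f|\widehat\Phi-\Phi(f)|^2\big)^{1/2}.$$

Our estimators use only two operations, each of which consumes one copy.

* Apply a unitary $U$ and measure position. The outcome has density $|Ug|^2$.
* Measure a bounded self-adjoint operator $O$. The outcome has mean $\langle g,Og\rangle$ and second moment $\|Og\|_2^2$.

Given the chosen operations, outcomes on distinct copies are independent. All functions below are real, and real operators are extended to $\mathcal H$ by linearity. For unit vectors $\xi,\xi'$ with real inner product and $0\le\mathsf E\le I$ we have

$$|\langle\xi,\mathsf E\xi\rangle-\langle\xi',\mathsf E\xi'\rangle|\le2\|\xi-\xi'\|,\qquad \|\xi^{\otimes n}-\xi'^{\otimes n}\|^2\le n\|\xi-\xi'\|^2. \tag{2}$$

The second bound is Bernoulli's inequality. Constants may depend on the class and the energy, but not on $n$ or $f$.

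**Theorem 1 (upper bound).** *For every energy (1) and every $s>0$,*

$$\mathcal R_n^{\rm q}(s)\le Cn^{-\min(1/2,\,6s/(4s+d))}.$$

*The bound is attained by single-copy measurements in three rounds, each round chosen from the outcomes of the earlier ones. For $s>d/8$ there is such an estimator which records the positions $X_1,\dots,X_{n'}$ of $n'=n-o(n)$ copies and satisfies*

$$\sup_{f\in\mathcal F_s}\mathbb E_f\Big|\widehat\Phi-\Phi(f)-\frac1{n'}\sum_{i=1}^{n'}\psi_f(X_i)\Big|^2=o(n^{-1}).$$

**Theorem 2 (lower bound and critical calibration).** *Let the energy be nondegenerate. Then, for every $s>0$ and all large $n$,*

$$\mathcal R_n^{\rm q}(s)\ge cn^{-\min(1/2,\,6s/(4s+d))}.$$

*At $s=d/8$ there are no estimators and positive scales $\varsigma_n$, bounded above by a constant, for which $\sqrt n(\widehat\Phi-\Phi(f))/\varsigma_n$ converges to the standard Gaussian in Kolmogorov distance uniformly over $\mathcal F_s$. The scales may be random and may depend on $f$.*

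## 3 Multilinear elliptic estimates

Fix $0<\alpha<\min(s,1)$ and a large $C_0$. Call a function *admissible* if it is at least $1/C_0$ and has $C^\alpha$ norm at most $C_0$.

Put $\mathcal G_f=-\nabla A_f^{-1}\operatorname{div}$. This is a symmetric operator on $L^2$ vector fields, and $\mathcal G_1$ is the orthogonal projection onto gradients. Uniformly over admissible $f$,

$$\|\mathcal G_fW\|_t\le C_t\|W\|_t\quad(1<t<\infty),\qquad \|\mathcal G_fW\|_\infty\le C\|W\|_{C^\alpha}. \tag{3}$$

The first bound is the $W^{1,t}$ estimate for divergence-form equations with continuous coefficients [2], extended to $t<2$ by symmetry. The second is the Schauder estimate [10, Theorem 8.32]. The passage from the local to the global statements is written out in [20, §3].

Let $\Psi(g)=\Phi(g^2)$ be the energy as a function of the amplitude. Both $\Phi$ and $\Psi$ are smooth on the open cone of $L^\infty$ functions with positive essential infimum.

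**Lemma 3.** *At admissible points, $D\Phi$ and $D\Psi$ are uniformly bounded functionals on $L^1$. If $k\ge2$ and $t_1,\dots,t_k\in(1,\infty)$ satisfy $\sum1/t_i\le1$, then uniformly over admissible $f$ and $g$,*

$$|D^k\Phi(f)[v_1,\dots,v_k]|+|D^k\Psi(g)[v_1,\dots,v_k]|\le C\prod_i\|v_i\|_{t_i}. \tag{4}$$

*Proof.* Write $\ell_i(f)=\operatorname{div}W_i(f)$, where

$$W_i(f)=fV_i+\nabla\Delta^{-1}\big(f(w_i-P_fw_i)\big),\qquad\text{so that}\qquad \Phi(f)=\sum_{i,j}\Gamma_{ij}\langle W_i(f),\mathcal G_fW_j(f)\rangle.$$

The operator $\nabla\Delta^{-1}$ has an integrable convolution kernel and maps $L^\infty$ into $C^\alpha$. By (3), the fields $\mathcal G_fW_i(f)$ are bounded. In each term of a derivative of $W_i$, at most one argument passes through a multiplier or through $\nabla\Delta^{-1}$. The other arguments are integrated against bounded functions. Hence $\|D^lW_i(f)[v_1,\dots,v_l]\|_t\le C\prod_\iota\|v_\iota\|_t$ for every $t\ge1$.

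The resolvent identity gives $D\mathcal G_f[v]=-\mathcal G_fv\mathcal G_f$. Thus $D^k\Phi(f)$ is a finite linear combination of terms

$$\big\langle D^{|I|}W_i[v_I],\ \mathcal G_fv_{l_1}\mathcal G_f\cdots v_{l_a}\mathcal G_f\,D^{|J|}W_j[v_J]\big\rangle$$

in which every argument occurs once. Since the volume is one, we may assume $\sum1/t_i=1$, with $t_1=1$ if $k=1$. A factor $\mathcal G_f$ with no argument on one side combines with the undifferentiated $W$ on that side to form a bounded field. Every other factor acts on $L^t$, where $1/t\in(0,1)$ is the sum of the reciprocal exponents to its right. Hölder's inequality and (3) now prove the assertions for $\Phi$.

By the chain rule, $D^k\Psi(g)$ is a sum of derivatives of $\Phi$ at $g^2$, evaluated on blocks $2gv_i$ and $2v_iv_{i'}$. With one block, use the $L^1$ bound. With several blocks, each has exponent in $(1,\infty)$, and the bound for $\Phi$ applies. □

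Integrating along segments in $\mathcal F_s$ gives

$$\|\psi_f\|_\infty\le C,\qquad|\Phi(f)-\Phi(p)|\le C\|f-p\|_1,\qquad\|\psi_f-\psi_p\|_2\le C\|f-p\|_2. \tag{5}$$

## 4 Expansion in the amplitude

For $f,p\in\mathcal F_s$ put $g=\sqrt f$ and $\eta=\sqrt p$. Let $\Pi$ be the orthogonal projection onto $\eta^\perp$, and write

$$g=\kappa\eta+u,\qquad\kappa=\langle\eta,g\rangle\in[m,1],\qquad u=\Pi g=\Pi(g-\eta).$$

The square root is smooth on $[m,M]$, so $\|u\|_{C^s}\le C$ and $\|u\|_{12}\le C\|f-p\|_{12}$. Define symmetric forms, depending only on $p$, by

$$T_2(v,v')=2D^2\Phi(p)[\eta v,\eta v'],\qquad T_k=\frac1{k!}D^k\Psi(\eta)\quad(k=3,4,5).$$

They obey (4). We abbreviate $T_k(u,\dots,u)$ to $T_k(u)$.

By homogeneity, $\Phi(f)=\kappa^2\Psi(\eta+u/\kappa)$. The segment from $\eta$ to $g/\kappa$ is admissible, so Taylor's formula applies with the bounds of Lemma 3. By the chain rule and Euler's relation, the terms of order at most two sum to

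$$D\Phi(p)[\kappa^2\eta^2+2\kappa\eta u+u^2]+T_2(u)=\Phi(p)+P_f\psi_p+T_2(u).$$

Therefore

$$\Big|\Phi(f)-\Phi(p)-P_f\psi_p-\sum_{k=2}^5\kappa^{2-k}T_k(u)\Big|\le C\|u\|_{12}^6. \tag{6}$$

## 5 The pilot and the second round

Set aside nine groups of $N$ copies. Put

$$\beta=\min(s/d,1/4),\qquad\nu_j=2^jN^{1/(1+2\beta)},\qquad\delta=\nu_0^{-\beta}=(\nu_0/N)^{1/2}.$$

For a random function write $[\![Y]\!]=(\mathbb E\|Y\|_{12}^{12})^{1/12}$. By Hölder's inequality, a product of at most six norms $\|Y_i\|_{12}$ has root mean square at most $\prod[\![Y_i]\!]$, whatever their dependence.

**Frequency blocks.** Let $S_j$ be the Fourier multiplier with symbol $\chi(\cdot/\nu_j^{1/d})$, where $\chi$ is smooth, even, compactly supported and equal to one near zero. It has rank $O(\nu_j)$, is uniformly bounded on every $L^t$, and satisfies $\|(I-S_j)v\|_\infty\le C\nu_j^{-\beta}\|v\|_{C^s}$. Let $L=O(\log N)$ be the first index with $\nu_L^{-\beta}\le1/N$. Put

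$$\Lambda_0=S_0,\qquad\Lambda_j=S_j-S_{j-1}\ (1\le j\le L),\qquad R_j=\sum_{l=j}^L\Lambda_l,\qquad R_{L+1}=0.$$

**Pilot.** In the first round, measure position on one group and apply $S_0$ to the empirical measure. The result $\bar f$ has bias $O(\delta)$. Since $\nu_0\le N$, Rosenthal's inequality bounds its twelfth central moment at each point by $C(\nu_0/N)^6$.

Choose $p$ from a fixed countable $L^{12}$-dense subset of $\mathcal F_s$, within $1/N$ of the least $L^{12}$ distance to $\bar f$. Then $[\![p-f]\!]\le C\delta$. Using this at level zero, and $\|u\|_{C^s}\le C$ at the other levels, gives

$$[\![u]\!]\le C\delta,\qquad[\![\Lambda_ju]\!]+[\![R_ju]\!]\le C\nu_j^{-\beta},\qquad\|u-R_0u\|_\infty\le C/N. \tag{7}$$

The second round consists of the next three measurements.

**Overlap.** Measure $I-\Pi$ on one group. The outcomes are Bernoulli with mean $\kappa^2$. Their average $\widehat\omega$, clipped to $[m^2,1]$, satisfies $\mathbb E(|\widehat\omega-\kappa^2|^2\mid p)\le1/N$.

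**Quadratic correction.** Let $O_2$ be the self-adjoint operator with quadratic form $v\mapsto T_2(\Pi v,\Pi v)$. By (4) it is bounded and $\|O_2g\|_2\le C\|u\|_2$. The average $\widehat T_2$ of its outcomes on one group estimates $T_2(u)$ with root mean squared error at most $C\delta N^{-1/2}$.

**Balanced measurement.** For each copy in a group, toss a fair sign $\epsilon$. If $\epsilon=-1$, apply the reflection $I-2\Pi$. Then measure position. Given $p$ and $\epsilon$, the outcome $X$ has the bounded density $(\kappa\eta+\epsilon u)^2$. The terms even in $u$ cancel in the signed mean:

$$\mathbb E\Big(\frac{\epsilon\,\zeta(X)}{2\eta(X)}\,\Big|\,p\Big)=\kappa\langle\zeta,u\rangle,\qquad \mathbb E\Big(\frac{\zeta(X)^2}{4\eta(X)^2}\,\Big|\,p\Big)\le C_1\|\zeta\|_2^2. \tag{8}$$

Let $\mathcal T$ be the space of real trigonometric polynomials whose frequencies occur in $S_0,\dots,S_L$. Define $Z\in\mathcal T$ by letting $\langle Z,\zeta\rangle$ be the group average of $\epsilon\zeta(X)/(2\eta(X))$ for each $\zeta\in\mathcal T$. Given $p$, we have $\mathbb E\Lambda_jZ=\kappa\Lambda_ju$, and $Z$ has covariance at most $(C_1/N)I$. Three groups give conditionally independent versions $Z_1,Z_2,Z_3$.

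**Gaussian replacement.** When $\nu_j>N$, the function $\Lambda_jZ$ consists of spikes and has a large $L^{12}$ norm. We avoid that norm as follows. Given $p$, let $\widetilde Z_i$ be independent Gaussian vectors in $\mathcal T$ with the mean of $Z_i$ and covariance $(C_1/N)I$. For a linear map $\mathcal L$ into a Hilbert space, $\mathbb E\|\mathcal LZ_i\|^2\le\mathbb E\|\mathcal L\widetilde Z_i\|^2$ conditionally on $p$. Replacing one argument at a time gives the same inequality for multilinear maps of distinct $Z_i$.

At each point $\Lambda_j\widetilde Z_i$ has conditional variance at most $C\nu_j/N$. Since $\nu_j^{-\beta}\le\delta\le(\nu_j/N)^{1/2}$, (7) gives

$$[\![\Lambda_j\widetilde Z_i]\!]\le C(\nu_j/N)^{1/2}. \tag{9}$$

## 6 Higher corrections and the upper bound

Fix $k\in\{3,4,5\}$ and put $q=k-2$.

**Sorting the frequencies.** Expand $T_k(R_0u)$ as a sum over $k$-tuples of levels. Order the slots of each tuple by level, breaking ties by position. Fix the positions and the levels $j_1\le\dots\le j_q$ of the first $q$ slots in this order. Each of the two remaining slots then ranges freely over the levels $\ge j_q$ or over the levels $>j_q$, according to its position. Summing these two slots and using symmetry gives

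$$T_k(R_0u)=\sum_{\mathbf j}\sum_{(R,R')\in\mathcal P_{\mathbf j}}T_k(\Lambda_{j_1}u,\dots,\Lambda_{j_q}u,Ru,R'u). \tag{10}$$

Here $\mathbf j=(j_1\le\dots\le j_q)$, and $\mathcal P_{\mathbf j}$ is a fixed list of at most $k!$ pairs, possibly repeated, with entries in $\{R_{j_q},R_{j_q+1}\}$.

For $z=(z_1,\dots,z_q)$ let $O_{\mathbf j}(z)$ be the finite-rank self-adjoint operator with quadratic form

$$v\longmapsto\sum_{(R,R')\in\mathcal P_{\mathbf j}}T_k(\Lambda_{j_1}z_1,\dots,\Lambda_{j_q}z_q,R\Pi v,R'\Pi v).$$

It is multilinear in $z$ and depends otherwise only on $p$. The summand of (10) with index $\mathbf j$ is $\langle g,O_{\mathbf j}(u,\dots,u)g\rangle$.

Put $\varrho=\|R_{j_q}u\|_{12}+\|R_{j_q+1}u\|_{12}$. Apply (4) with one slot in $L^2$ and the other $k-1\le4$ slots in $L^{12}$. For each $l\le q$,

$$\|O_{\mathbf j}(z)g\|_2\le C\varrho\prod_{i}\|\Lambda_{j_i}z_i\|_{12}, \tag{11}$$

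$$|\langle g,O_{\mathbf j}(z)g\rangle|\le C\varrho^2\,\|\Lambda_{j_l}z_l\|_2\prod_{i\ne l}\|\Lambda_{j_i}z_i\|_{12}. \tag{12}$$

**Third round.** Let $\bar\nu_{\mathbf j}=(\nu_{j_1}\cdots\nu_{j_q})^{1/q}$, so that $\bar\nu_{\mathbf j}\le\nu_{j_q}$. Put

$$\bar\nu^{(k)}=N^{(k-1)/(k-2+2(k-1)\beta)},\qquad O_k=\sum_{\bar\nu_{\mathbf j}\le\bar\nu^{(k)}}O_{\mathbf j}(Z_1,\dots,Z_q).$$

Measure $O_k$ on one fresh group, and let $\widehat T_k$ be the average outcome. Its target is $\kappa^qT_k(u)$. We bound three errors in root mean square, one index $\mathbf j$ at a time.

*Omitted terms.* By (12) and (7), an omitted index contributes at most

$$C\nu_{j_q}^{-2\beta}\prod_i\nu_{j_i}^{-\beta}\le C\bar\nu_{\mathbf j}^{-k\beta}.$$

*Noise of the third round.* The conditional standard deviation of $\widehat T_k$ is at most $N^{-1/2}\|O_kg\|_2$. By Gaussian replacement, (11), (9) and (7), a retained index contributes at most

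$$CN^{-1/2}\nu_{j_q}^{-\beta}\prod_i(\nu_{j_i}/N)^{1/2}\le CN^{-(k-1)/2}\,\bar\nu_{\mathbf j}^{\,q/2-\beta}. \tag{13}$$

*Noise of the second round.* Telescope

$$\langle g,O_{\mathbf j}(Z_1,\dots,Z_q)g\rangle-\langle g,O_{\mathbf j}(\kappa u,\dots,\kappa u)g\rangle$$

into $q$ terms. The $l$th has $Z_l-\kappa u$ in slot $l$ and $Z_i$ or $\kappa u$ in each other slot. Given $p$ and the other groups, it is a centered linear functional of $Z_l$. By (8), its second moment is at most $C_1/N$ times the squared $L^2$ norm of that functional. The functional is multilinear in the other $Z_i$, so Gaussian replacement and (12) bound the root mean square by

$$CN^{-1/2}\nu_{j_q}^{-2\beta}\prod_{i\ne l}(\nu_{j_i}/N)^{1/2}.$$

This is dominated by (13), because $\nu_{j_q}^{-\beta}\le(\nu_{j_l}/N)^{1/2}$.

**Rates.** The values of $\bar\nu_{\mathbf j}$ lie on a geometric progression, and each is taken at most $(L+1)^{q-1}$ times. Since $q/2-\beta>0$, both the retained and the omitted sums are controlled by their terms at $\bar\nu^{(k)}$, where the two bounds agree. Also $|T_k(u)-T_k(R_0u)|\le C/N$ by (7). Hence

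$$\big(\mathbb E|\widehat T_k-\kappa^{k-2}T_k(u)|^2\big)^{1/2}\le C(\log N)^{k-3}N^{-\gamma_k}+C/N,$$

where $N^{-\gamma_k}=(\bar\nu^{(k)})^{-k\beta}$, that is,

$$\gamma_3=\frac{6\beta}{1+4\beta},\qquad\gamma_4=\frac{6\beta}{1+3\beta},\qquad\gamma_5=\frac{20\beta}{3+8\beta}.$$

Both $\gamma_4$ and $\gamma_5$ exceed $\gamma_3$, and $\gamma_3\le3/4$. All three errors are therefore $O(N^{-\gamma_3})$.

**The estimator.** Record the positions of the remaining $n'=n-9N$ copies, and set

$$\widehat\Phi=\Phi(p)+\frac1{n'}\sum_{i=1}^{n'}\psi_p(X_i)+\sum_{k=2}^5\widehat\omega^{\,2-k}\,\widehat T_k.$$

Since $\widehat\omega$ and $\kappa^2$ lie in $[m^2,1]$,

$$|\widehat\omega^{\,2-k}\widehat T_k-\kappa^{2-k}T_k(u)|\le C|\widehat T_k-\kappa^{k-2}T_k(u)|+C|\widehat\omega-\kappa^2|\,\|u\|_{12}^k.$$

The remainder in (6) has root mean square $O(\delta^6)=O(N^{-\gamma_3})$. Thus, uniformly over $\mathcal F_s$,

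$$\widehat\Phi-\Phi(f)=\frac1{n'}\sum_i\big(\psi_p(X_i)-P_f\psi_p\big)+O\big(N^{-\gamma_3}+\delta N^{-1/2}\big)\quad\text{in root mean square}. \tag{14}$$

Taking $N=\lfloor n/10\rfloor$ and using (5) gives the rate.

If $s>d/8$, then $\gamma_3>1/2$. With $N=\lfloor n/\log n\rfloor$ the remainder in (14) is $o(n^{-1/2})$. By (5), replacing $\psi_p$ by $\psi_f$ in the centered mean costs $O(\delta n^{-1/2})$. This proves Theorem 1.

**Efficiency.** No measurement improves on the variance $\operatorname{Var}_f\psi_f$ at an interior density. Along a smooth curve of unit vectors $\xi_t$, every measurement has Fisher information at most $4\|\dot\xi_t\|^2$ [5]. For $\xi_t=(\sqrt{f+tb})^{\otimes n}$, with $b$ smooth and of mean zero, this equals $n\int b^2/(f+tb)$, the information in $n$ draws. The van Trees inequality [11] therefore gives the same local asymptotic minimax bound for copies as for draws.

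## 7 The cubic symbol

Let $\mathcal C=D^3\Psi(1)/6$. The local symbol governs the quadratic term of the energy. The next lemma shows that it also governs the cubic term in the amplitude.

**Lemma 4.** *Suppose $\sigma=\sigma(x_0,e)\ne0$. There are a cube $Q$ about $x_0$, a mean-zero $\zeta\in C_c^\infty((0,1)^d)$ and $c>0$ with the following property. For all small $h$, if $y+[0,h]^d\subset Q$ and $a=\zeta((\cdot-y)/h)$, then*

$$-\operatorname{sign}(\sigma)\,\mathcal C(a,a,a)\ge ch^d.$$

*Proof.* **Reduction.** For any fixed template $\zeta$ put $f=(1+ta)^2=1+b$. We need the coefficient of $t^3$ in $\Phi(f)$. The equation for $\phi_i$ gives $\ell_i(f)=A_f\phi_i+\rho_i$, where

$$\rho_i=\operatorname{div}(bG_i)+\rho_i',\qquad\rho_i'=b(w_i-P_1w_i)-f(P_fw_i-P_1w_i).$$

Completing the square,

$$\Phi(f)=\sum_{i,j}\Gamma_{ij}\Big[2\langle\ell_i(f),\phi_j\rangle-\int f\nabla\phi_i\cdot\nabla\phi_j+\langle\rho_i,A_f^{-1}\rho_j\rangle\Big].$$

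The first two terms are quadratic polynomials in $t$, apart from the product $P_fw_i\int b\phi_j$. Its second factor is quadratic with coefficients $O(h^d)$, and the derivatives of its first factor are $O(h^d)$. Its cubic coefficient is therefore $O(h^{2d})$.

Choose $1<\tau<2$ with $L^\tau\subset H^{-1}$. The $t$-derivatives of $\rho_i'$ at zero have $L^\tau$ norm $O(h^{d/\tau})=o(h^{d/2})$. Those of $\operatorname{div}(bG_i)$ have $H^{-1}$ norm $O(h^{d/2})$, and those of $A_f^{-1}:H^{-1}\to H^1$ are bounded. So $\rho_i'$ contributes $o(h^d)$, uniformly in $y$.

What remains is $\sum\Gamma_{ij}\langle bG_i,\mathcal G_{1+b}(bG_j)\rangle$. Inserting $b=2ta+t^2a^2$ and $\mathcal G_{1+b}=\mathcal G_1-\mathcal G_1b\mathcal G_1+O(t^2)$ gives

$$\mathcal C(a,a,a)=\sum_{i,j}\Gamma_{ij}\Big[4\int a^2G_j\cdot\mathcal G_1(aG_i)-8\int a\,\mathcal G_1(aG_i)\cdot\mathcal G_1(aG_j)\Big]+o(h^d). \tag{15}$$

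**Template.** Fix a nonzero bump $0\le\varphi\in C_c^\infty((0,1)^d)$ and let $\Theta(t)=\sin t+\frac12\sin2t$. For $\lambda\ge1$ put

$$v(z)=\lambda^{-1}\varphi(z)\Theta(\lambda e\cdot z),\qquad\zeta=e\cdot\nabla v.$$

Then $\int\zeta=0$, $|\zeta|\le C$ and $|\nabla v-\zeta e|\le C/\lambda$, with $C$ independent of $\lambda$. The mean of $(\cos t+\cos2t)^3$ is $3/4$, so $\int\zeta^3\to\frac34\int\varphi^3>0$ as $\lambda\to\infty$. Choose $Q$ so that $|G_i-G_i(x_0)|\le1/\lambda$ on it.

**Evaluation.** Put $v_h=hv((\cdot-y)/h)$, so that $a=e\cdot\nabla v_h$. On the cell, $ae$ is within $C/\lambda$ of the gradient $\nabla v_h$. For a unit vector $e'\perp e$, the field $ae'$ is within $C/\lambda$ of the divergence-free field $(e\cdot\nabla v_h)e'-(e'\cdot\nabla v_h)e$. All these fields vanish off the cell. Since $\mathcal G_1$ is the projection onto gradients,

$$\|\mathcal G_1(aG_i)-(e\cdot G_i(x_0))\,ae\|_2\le C\lambda^{-1}h^{d/2}.$$

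Substituting in (15),

$$h^{-d}\,\mathcal C(a,a,a)=(4-8)\,\sigma\int\zeta^3+O(1/\lambda)+o(1).$$

Fix $\lambda$ large, and then take $h$ small. □

## 8 Skewness lower bounds and critical calibration

Let $\theta_1,\dots,\theta_J$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $\mathbb E\theta_j=0$ and $\mathbb E\theta_j^3=2$.

**Lemma 5.** *Let $a_1,\dots,a_J$ be orthogonal mean-zero functions of equal norm, and put $a_\theta=\sum\theta_ja_j$ and $\mu=2n\|a_1\|_2^2$. Apply any measurement to $n$ copies of $(1\pm a_\theta)/\|1\pm a_\theta\|_2$, and let $\mathsf Q_\pm$ be the law of its outcome, averaged over $\theta$. For an absolute constant $C$,*

$$\operatorname{TV}(\mathsf Q_+,\mathsf Q_-)\le C\sqrt J\,\mu+4/n.$$

*Proof.* We may assume $\mu\le1$.

**Poissonization.** For real $v\in\mathcal H$ define the unit vector

$$\mathsf c(v)=e^{-\|v\|^2/2}\big(v^{\otimes l}/\sqrt{l!}\big)_{l\ge0}\in\bigoplus_{l\ge0}\mathcal H^{\otimes l}.$$

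These vectors satisfy $\langle\mathsf c(v),\mathsf c(v')\rangle=e^{-\|v-v'\|^2/2}$. Given the operator $\mathsf E$ of an event, let $\mathsf E'$ act as $\mathsf E\otimes I$ on the summands $l\ge n$ and as zero on the others. Then $\langle\mathsf c(v),\mathsf E'\mathsf c(v)\rangle$ is the probability of the event in the state $(v/\|v\|)^{\otimes n}$, multiplied by $\mathbb P(\operatorname{Poisson}(\|v\|^2)\ge n)$. For $v=\sqrt{2n}(1\pm a_\theta)$ we have $\|v\|^2\ge2n$, so this factor is at least $1-2/n$ by Chebyshev's inequality.

For $z\in\mathbb R$ define $\mathsf c(z)\in\ell^2$ by the same formula. The two families

$$\mathsf c\Big(\sqrt{2n}\,\big(1+\textstyle\sum_jt_ja_j\big)\Big)\qquad\text{and}\qquad\bigotimes_j\mathsf c(t_j\sqrt\mu),\qquad t\in\mathbb R^J,$$

have the same inner products, so their closed spans are isometric. Compressing $\mathsf E'$ and transporting it gives an operator $0\le\mathsf E''\le I$ on $(\ell^2)^{\otimes J}$ with the same expectations.

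**Purification.** Let $\mathcal K$ be the $L^2$ space of the law of $\theta_1$. It has the orthogonal basis $1,\theta_1$. The functions $\Xi_\pm(\theta_1)=\mathsf c(\pm\theta_1\sqrt\mu)$ are unit vectors in $\mathcal K\otimes\ell^2$. The two averaged expectations of $\mathsf E''$ are

$$\langle\Xi_\pm^{\otimes J},(I\otimes\mathsf E'')\,\Xi_\pm^{\otimes J}\rangle,$$

and they do not change if a unitary is applied to the factors $\mathcal K$. With $\mathsf e_0,\mathsf e_1$ the first two basis vectors of $\ell^2$,

$$\Xi_\pm=1\otimes\mathsf e_0\pm\sqrt\mu\;\theta_1\otimes\mathsf e_1+O(\mu).$$

Let $U$ be the unitary on $\mathcal K$ that fixes $1$ and sends $\theta_1$ to $-\theta_1$. Then $\|\Xi_+-(U\otimes I)\Xi_-\|\le C\mu$. Applying (2) to the $J$th tensor powers completes the proof. □

**Alternatives.** Let $s\le d/8$. Place $J\asymp h^{-d}$ disjoint cells of side $h$, with corners $y_j$, in the cube of Lemma 4. Put

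$$a_j=\rho h^s\zeta((\cdot-y_j)/h),\qquad f_\theta^\pm=\frac{(1\pm a_\theta)^2}{1+\|a_\theta\|_2^2},\qquad Y^\pm=\Phi(f_\theta^\pm).$$

Scaling and disjointness give $\|a_\theta\|_{C^s}\le C\rho$. For a small fixed $\rho$, the functions $1\pm a_\theta$ are positive and every $f_\theta^\pm$ is a density in $\mathcal F_s$.

**Gap.** By homogeneity, Taylor's formula and Lemma 3,

$$Y^+-Y^-=\frac{2D\Psi(1)[a_\theta]+2\,\mathcal C(a_\theta,a_\theta,a_\theta)+O(h^{4s})}{1+\|a_\theta\|_2^2}.$$

The linear term is a sum of $J$ independent centered variables of size $O(h^{s+d})$. Its root mean square is $O(h^{s+d/2})$, which is $o(h^{3s})$ because $s<d/4$. The cubic term is $O(h^{3s})$, and the denominator is $1+O(h^{2s})$. By independence, only diagonal terms survive in the mean of the cubic term. Lemma 4 gives

$$|\mathbb EY^+-\mathbb EY^-|=4\Big|\sum_j\mathcal C(a_j,a_j,a_j)\Big|+o(h^{3s})\ge4c_1h^{3s}$$

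for some $c_1>0$ and all small $h$.

Changing one $\theta_j$ moves $f_\theta^\pm$ by $O(h^{s+d})$ in $L^1$. By (5) and the Efron–Stein inequality, $\operatorname{Var}Y^\pm\le Ch^{2s+d}=o(h^{6s})$. Let $y_*$ be the midpoint of the two means, and label the signs so that $\mathbb EY^+$ is the larger. With prior probability $1-o(1)$,

$$Y^+\ge y_*+c_1h^{3s},\qquad Y^-\le y_*-c_1h^{3s}. \tag{16}$$

**Mixture.** Take $h=tn^{-2/(4s+d)}$ with $t$ fixed. By Lemma 5, every measurement satisfies

$$\operatorname{TV}(\mathsf Q_+,\mathsf Q_-)\le Cnh^{2s+d/2}+4/n=Ct^{2s+d/2}+o(1). \tag{17}$$

For small $t$ this is below $1/2$. Under one of the two priors, an estimator then falls on the wrong side of $y_*$ with probability at least $1/4$. By (16), $\mathcal R_n^{\rm q}(s)\ge ch^{3s}\ge c'n^{-6s/(4s+d)}$.

**Parametric bound.** Now let $s>0$ be arbitrary, and fix one function $a$ from Lemma 4. For small $|t|$ the densities $f_t=(1+ta)^2/(1+t^2\|a\|_2^2)$ lie in $\mathcal F_s$. If $\Phi(f_t)$ were constant near zero, $\Psi(1+ta)$ would be quadratic in $t$, contrary to $\mathcal C(a,a,a)\neq0$. So $\Phi(f_t)$ has a nonzero derivative at some small $t_*$.

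The parameters $t_*$ and $t_*+\varepsilon/\sqrt n$ have an energy gap of order $n^{-1/2}$. By (2), their outcome laws are within $C\varepsilon$ in total variation for every measurement. A small fixed $\varepsilon$ gives $\mathcal R_n^{\rm q}(s)\ge cn^{-1/2}$.

**Critical calibration.** At $s=d/8$ the margin in (16) is $c_1t^{3d/8}n^{-1/2}$, while (17) is $Ct^{3d/4}+o(1)$. Suppose uniform calibration held with scales at most $M_0$, and let $\mathcal N$ be the standard normal distribution function. By (16), each of $\mathsf Q_+(\widehat\Phi\le y_*)$ and $\mathsf Q_-(\widehat\Phi>y_*)$ would be at most $\mathcal N(-c_1t^{3d/8}/M_0)+o(1)$. The total variation would then be at least $ct^{3d/8}-o(1)$, which contradicts (17) for small $t$. This proves Theorem 2.

# Part II. Instances

## 9 Effective conductivity and the inverse diffusion metric

For a density $f$ and a fixed smooth nonconstant score $w$, define

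$$e^\top K_fe=\min_{\phi\in H^1}\int f|e+\nabla\phi|^2,\qquad F(f)=\big\langle f(w-P_fw),\,A_f^{-1}\big(f(w-P_fw)\big)\big\rangle.$$

**Theorem 6.** *Let the target be $F(f)$, or $\operatorname{tr}(\Gamma K_f)$ for a nonzero symmetric $d\times d$ matrix $\Gamma$. Its minimax root mean squared error over $\mathcal F_s$ from $n$ copies is of order $n^{-\min(1/2,\,6s/(4s+d))}$. For $s>d/8$ it has the expansion of Theorem 1 with its own influence function. At $s=d/8$ the calibration of Theorem 2 is impossible.*

*Proof.* Completing the square gives $e^\top K_fe=|e|^2-\langle fe,\mathcal G_f(fe)\rangle$. Hence $\operatorname{tr}(\Gamma K_f)=\operatorname{tr}\Gamma-\Phi(f)$, where the $V_i$ are the coordinate vectors and $w_i=0$. Here $\phi_i=0$, so $\sigma(x_0,e)=e^\top\Gamma e$, which is nonzero for some $e$.

For $F$ take $r=1$, $\Gamma=1$, $V_1=0$ and $w_1=w$. Then $-\Delta\phi_1=w-\int w\ne0$, so $\sigma(x_0,e)=(e\cdot\nabla\phi_1(x_0))^2$ is not identically zero. Theorems 1 and 2 apply in both cases. □

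# Part III. Optimal tests

## 10 The no-loss null and the testing rate

Fix $e\ne0$ and let

$$D_e(f)=|e|^2-e^\top K_fe=\langle fe,\mathcal G_f(fe)\rangle$$

be the loss. Let $\mathcal F_0$ be the set of all measurable densities with $m\le f\le M$.

**Theorem 7.** *There is a test, using the same single-copy measurement on each of $n$ copies, that never rejects when $f\in\mathcal F_0$ and $D_e(f)=0$. For every $f\in\mathcal F_0$ it fails to reject with probability at most*

$$\exp\Big(-\frac{m\,nD_e(f)}{4M|e|^2}\Big).$$

*Conversely, let $s\ge0$ and $0<\varepsilon<1$. For some $c_\varepsilon>0$ and all large $n$, every test of $D_e(f)=0$ against $D_e(f)\ge c_\varepsilon/n$ over $\mathcal F_s$ has sum of worst errors at least $1-\varepsilon$.*

**Test.** Let $\Pi_e$ be the projection onto the frequencies orthogonal to $e$. It is the limit of averages of translations along $e$. Measure $I-\Pi_e$ on every copy, and reject if any outcome equals one. In physical terms, reject if some particle has nonzero momentum along $e$. With $\bar g=\Pi_eg$, each outcome equals one with probability $\|g-\bar g\|_2^2$.

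If $D_e(f)=0$, then $\operatorname{div}(fe)=0$. So $f$, and hence $g$, is invariant along $e$, and this probability is zero.

**Comparison.** For general $f$, we have $0\le\bar g\le\sqrt M$, and the field $\bar g^2e$ is divergence-free. Moreover,

$$\langle W,\mathcal G_fW\rangle=\sup_\phi\Big(2\int W\cdot\nabla\phi-\int f|\nabla\phi|^2\Big)\le\int\frac{|W|^2}f.$$

Taking $W=(g^2-\bar g^2)e$ gives $D_e(f)\le(4M/m)|e|^2\|g-\bar g\|_2^2$. Independence of the $n$ outcomes gives the stated bound.

**Converse.** Choose $k\in\mathbb Z^d$ with $e\cdot k\ne0$, and put

$$g_t=\sqrt{1-t^2}+t\sqrt2\cos(2\pi k\cdot x),\qquad f_t=g_t^2.$$

For small $t>0$ we have $g_t>0$ and $f_t\in\mathcal F_s$, and $f_0=1$ lies in the null. Since $\mathcal G_{f_t}\ge M^{-1}\mathcal G_1$,

$$D_e(f_t)\ge M^{-1}(e\cdot k)^2|k|^{-2}|\widehat{f_t}(k)|^2\ge ct^2.$$

By (2), the outcome laws at $f_t$ and $f_0$ are within $C\sqrt n\,t$ in total variation for every measurement. Taking $t$ a small multiple of $\varepsilon/\sqrt n$ proves Theorem 7.
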